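# Which Label Dependence Makes Pairwise Multilabel Ranking Inconsistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex surrogates defined on pairs of labels are consistent for the multilabel rank loss when the labels are independent, and inconsistent in general. We determine which kind of dependence is responsible. Fix the dependence structure, given as a copula, and let the marginals vary. With three or more labels and constant weights, a pairwise surrogate is consistent *if and only if all pairs of labels have the same bivariate copula*, however strong their dependence is. We also quantify the effect of unequal dependence, with constants free of the number of labels. A deviation of size $\varepsilon$ causes a worst-case regret of order $\varepsilon$ for the logistic loss, but of order $1/\log^3(1/\varepsilon)$ for the exponential loss. For Gaussian noise with correlations bounded away from $\pm1$, the logistic regret is, up to a logarithmic factor, the cut distance of the correlation matrix from equicorrelation.

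## 1. Introduction

A multilabel ranker orders a set of labels for each instance, and the *rank loss* charges it whenever an irrelevant label precedes a relevant one. Well-known algorithms replace this charge by a convex function of the score difference, such as the exponential loss (Schapire & Singer, 2000) or the logistic loss (Dekel et al., 2003).

Gao & Zhou (2011) proved that these pairwise surrogates are inconsistent. Dembczyński et al. (2012) then showed that univariate surrogates are consistent, because label dependence has no effect on rank regret. They observed that the pairwise losses remain consistent for independent labels, and their experiments contrast independent with dependent labels. For the logistic loss, the gap they found under dependence was small. Wu et al. (2021) even found the pairwise loss to perform better on benchmarks.

This leaves open what happens between independence and the worst case. Which dependence structures make a pairwise surrogate fail, and by how much?

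We show that failure is caused by *differences in dependence between label pairs*. If all pairs depend on each other in the same way, the usual pairwise surrogates are all consistent. Otherwise, each of them fails for some choice of marginals. Both directions come with bounds that hold uniformly in the number of labels. The bounds also separate the logistic from the exponential loss: the latter can turn an exponentially small irregularity into a polynomially small regret.

Section 2 fixes the setting, and Section 3 contains the main results. Section 4 compares them with earlier work. Section 5 treats the Gaussian noise used in the experiments of Dembczyński et al. (2012), and Section 6 concludes.

## 2. Multilabel Ranking

Let $(X,\boldsymbol Y)$ have distribution $P$ on $\mathcal X\times\{0,1\}^m$, and write $s_{\boldsymbol y}=\sum_iy_i$. A ranker maps each instance to a score vector $\boldsymbol h\in\mathbb R^m$.

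### 2.1. Losses and the Regret Floor

For a weight function $w\ge0$, the rank loss and its pairwise surrogate are

$$\ell_{\rm rnk}(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_{y_i>y_j}\Big([\![h_i<h_j]\!]+\tfrac12[\![h_i=h_j]\!]\Big),\qquad \ell_\phi(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_{y_i>y_j}\phi(h_i-h_j).$$

The common weights are $w\equiv1$ and the *normalizing weight* $1/(s_{\boldsymbol y}(m-s_{\boldsymbol y}))$, taken to be zero if $s_{\boldsymbol y}\in\{0,m\}$.

We call $\phi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, differentiable and non-increasing, with $\phi'(0)<0$. Then $\psi=-\phi'$ is continuous, non-negative and non-increasing, and it tends to $0$ at $+\infty$. Examples are the logistic loss $\log(1+e^{-t})$, the exponential loss $e^{-t}$ and the squared hinge loss.

Regret is expected loss minus its infimum. We write ${\rm Reg}(\boldsymbol h,P)$ for the overall regret and ${\rm Reg}(\boldsymbol h)$ for the regret conditioned on a fixed instance $x$. Put

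$$W=\mathbb E[w(\boldsymbol Y)\mid x],\qquad p_i=\mathbb E[w(\boldsymbol Y)Y_i\mid x],\qquad a_{ij}=\mathbb E[w(\boldsymbol Y)Y_i(1-Y_j)\mid x].$$

Then $a_{ij}-a_{ji}=p_i-p_j$, and the conditional surrogate risk is $L_\phi(\boldsymbol h)=\sum_{i,j}a_{ij}\phi(h_i-h_j)$. By Lemma 3.1 of Dembczyński et al. (2012),

$${\rm Reg}_{\rm rnk}(\boldsymbol h)=\sum_{p_k>p_i}(p_k-p_i)\Big([\![h_k<h_i]\!]+\tfrac12[\![h_k=h_i]\!]\Big).\tag{1}$$

The *regret floor* is the rank regret that can survive perfect surrogate minimization:

$${\rm Fl}_\phi=\sup\Big\{\limsup_n{\rm Reg}_{\rm rnk}(\boldsymbol h^n):\ {\rm Reg}_\phi(\boldsymbol h^n)\to0\Big\}.$$

The surrogate is *consistent* at $P(\cdot\mid x)$ if ${\rm Fl}_\phi=0$. When this holds for almost every $x$, vanishing overall surrogate regret implies vanishing overall rank regret, by dominated convergence along subsequences.

### 2.2. Measuring Unequal Dependence

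Our first measure applies to a single conditional distribution. A non-negative matrix $b$ with zero diagonal is *ordered* (for $\boldsymbol p$) if $b_{ij}-b_{ji}=p_i-p_j$ for all $i,j$, and

$$b_{kj}\ge b_{ij},\quad b_{jk}\le b_{ji}\qquad\text{whenever }p_k>p_i\text{ and }j\notin\{i,k\}.\tag{2}$$

Thus a more probable label wins more often and loses less often against every third label. Define

$$\delta=\delta(x)=\min_{b\text{ ordered}}\ \sum_{i\ne j}|a_{ij}-b_{ij}|.$$

Simple choices of $b_{ij}$, $i\ne j$, give useful estimates:

- For $w\equiv1$, the choice $p_i(1-p_j)$ gives $\delta\le\sum_{i\ne j}|{\rm Cov}(Y_i,Y_j\mid x)|$.
- The choice $p_i$ gives $\delta\le\mathbb E[w(\boldsymbol Y)s_{\boldsymbol Y}(s_{\boldsymbol Y}-1)\mid x]$. With the normalizing weight and at most $s$ relevant labels, $1\le s<m$, this is at most $(s-1)/(m-s)$.
- The choice $(p_i-p_j)_+$ gives $\delta\le\sum_{i\ne j}\min\{a_{ij},a_{ji}\}$.

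Our second measure separates dependence from marginals. Let $(U_1,\dots,U_m)$ have uniform marginals on $[0,1]$. Its law $C$ is called a *copula*, and it generates labels with any prescribed marginals through

$$Y_i=[\![U_i\le p_i]\!],\qquad\boldsymbol p\in[0,1]^m.\tag{3}$$

Every label distribution has such a representation. **In all numbered statements about copulas we take $w\equiv1$ and $m\ge3$.**

The bivariate copulas $C_{ij}(u,v)=\Pr(U_i\le u,U_j\le v)$ are non-decreasing and 1-Lipschitz in each argument. Let $\bar C$ be their average over the ordered pairs $i\neq j$, which is symmetric in $(u,v)$. The *heterogeneity* of $C$ and its worst-case floor are

$$H(C)=\frac1{m^2}\sum_{i\ne j}\|C_{ij}-\bar C\|_\infty,\qquad F_\phi(C)=\frac1{m^2}\sup_{\boldsymbol p}{\rm Fl}_\phi.$$

The division by $m^2$ removes the scale of the unweighted rank loss. In model (3) we have $a_{ij}=p_i-C_{ij}(p_i,p_j)$, and $b_{ij}=p_i-\bar C(p_i,p_j)$ is ordered. Hence

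$$\delta\le m^2H(C)\qquad\text{for all }\boldsymbol p.\tag{4}$$

## 3. Main Results

The characterization in Section 3.3 rests on two ingredients. Section 3.1 bounds the rank regret by the gradient of the surrogate risk and by $\delta$. Section 3.2 goes in the opposite direction: it constructs marginals for which the surrogate minimizer takes only two values, and reads off the heterogeneity from its regret. Section 3.4 then deals with the exponential loss.

### 3.1. Under Ordered Dependence, the Gradient Bounds the Rank Regret

Fix $\boldsymbol h$. For a matrix $b$ and a non-negative, non-increasing function $\psi$, put

$$f_{ij}=b_{ij}\psi(h_i-h_j)-b_{ji}\psi(h_j-h_i),\qquad r_i(b,\psi)=\sum_jf_{ij}.$$

The matrix $f$ is antisymmetric, and $\boldsymbol r(a,-\phi')=-\nabla L_\phi(\boldsymbol h)$.

**Lemma 3.1.** *If $b$ is ordered, then $\psi(0)\,{\rm Reg}_{\rm rnk}(\boldsymbol h)\le2\|\boldsymbol r(b,\psi)\|_1$.*

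*Proof.* Write $k\succ i$ if $p_k>p_i$ and $h_k\le h_i$. For such a pair,

$$f_{ki}\ge\psi(0)(b_{ki}-b_{ik})=\psi(0)(p_k-p_i)\ge0.$$

By (1), it suffices to show $\sum_{k\succ i}f_{ki}\le2\|\boldsymbol r\|_1$.

If $k\succ i$, then $f_{kj}\ge f_{ij}$ for every $j$. For $j\notin\{i,k\}$ this follows from (2) and the monotonicity of $\psi$, and for $j\in\{i,k\}$ from $f_{ki}\ge0$. In particular, $r_k\ge r_i$. For any non-empty $S\subseteq\{i:k\succ i\}$, we may discard the non-negative terms with $j\notin S$ and use antisymmetry:

$$r_k-\frac1{|S|}\sum_{i\in S}r_i\ \ge\ \frac1{|S|}\sum_{i,j\in S}(f_{kj}-f_{ij})=\sum_{j\in S}f_{kj}.\tag{5}$$

In the same way, for any non-empty $T\subseteq\{k:k\succ i\}$,

$$\frac1{|T|}\sum_{k\in T}r_k-r_i\ \ge\ \sum_{j\in T}f_{ji}.\tag{6}$$

Charge the pair $k\succ i$ to $k$ if $r_k+r_i\ge0$, and to $i$ otherwise. In the first case $r_k\ge|r_i|$, so by (5) the pairs charged to $k$ in this way contribute at most $2r_k$. In the second case $r_i<0$ and $r_k<|r_i|$, so by (6) the pairs charged to $i$ in this way contribute at most $2|r_i|$. The sign of its coordinate of $\boldsymbol r$ allows each label only one of the two roles. Summing over labels gives the claim. □

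The true matrix $a$ need not be ordered, but $a-b$ is symmetric for every ordered $b$. With $\chi(t)=\psi(t)-\psi(-t)$, Lemma 3.1 therefore gives

$$\psi(0)\,{\rm Reg}_{\rm rnk}(\boldsymbol h)\le2\|\boldsymbol r(a,\psi)\|_1+2\sum_i\Big|\sum_j(a_{ij}-b_{ij})\chi(h_i-h_j)\Big|.\tag{7}$$

If $\psi$ is bounded, then $|\chi|\le\|\psi\|_\infty$, and so

$$\psi(0)\,{\rm Reg}_{\rm rnk}(\boldsymbol h)\le2\|\boldsymbol r(a,\psi)\|_1+2\|\psi\|_\infty\,\delta.\tag{8}$$

It remains to relate the gradient to the surrogate regret. Let $V_x=\sum_{i,j}a_{ij}$.

**Lemma 3.2.** *Let $\phi$ be admissible. If ${\rm Reg}_\phi(\boldsymbol h^n)\to0$, then $\nabla L_\phi(\boldsymbol h^n)\to0$. If $\phi'$ is $\beta$-Lipschitz, then $\|\nabla L_\phi(\boldsymbol h)\|_1^2\le8\beta V_x\,{\rm Reg}_\phi(\boldsymbol h)$ for all $\boldsymbol h$.*

*Proof.* Move each score by $\eta$ against the sign of its partial derivative. Every score difference changes by at most $2\eta$. In the Lipschitz case the risk thus decreases by at least $\eta\|\nabla L_\phi\|_1-2\beta V_x\eta^2$. This decrease cannot exceed the regret, and optimizing $\eta$ proves the second claim.

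For the first claim, $L_\phi(\boldsymbol h^n)$ is bounded and $\phi(t)\to\infty$ as $t\to-\infty$. So all differences $h^n_i-h^n_j$ with $a_{ij}>0$ exceed some $t_0$. On $[t_0-2,\infty)$ the function $\psi$ is uniformly continuous, say with modulus $\omega$. For $\eta\le1$, the same move yields

$$\|\nabla L_\phi(\boldsymbol h^n)\|_1\le{\rm Reg}_\phi(\boldsymbol h^n)/\eta+2V_x\,\omega(2\eta).$$

Let $n\to\infty$ and then $\eta\to0$. □

**Theorem 3.1.** *Let $\phi$ be admissible, with $|\phi'|\le K$ and $\phi'$ $\beta$-Lipschitz. Put $V=\mathbb E[w(\boldsymbol Y)s_{\boldsymbol Y}(m-s_{\boldsymbol Y})]$. For every distribution, weight function and ranker,*

$${\rm Reg}_{\rm rnk}(\boldsymbol h,P)\le\frac2{|\phi'(0)|}\Big(\sqrt{8\beta V\,{\rm Reg}_\phi(\boldsymbol h,P)}+K\,\mathbb E\,\delta(X)\Big).$$

*In particular, the pairwise logistic loss with the normalizing weight satisfies*

$${\rm Reg}_{\rm rnk}(\boldsymbol h,P)\le4\sqrt{2\,{\rm Reg}_{\log}(\boldsymbol h,P)}+4\,\mathbb E\,\delta(X).\tag{9}$$

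*Proof.* Insert Lemma 3.2 into (8), take the expectation over $x$, and apply the Cauchy–Schwarz inequality with $\mathbb EV_X=V$. For (9), use $|\phi'(0)|=1/2$, $K=1$, $\beta=1/4$ and $V\le1$. □

The constants in (9) do not involve $m$. For example, if no instance has more than $s$ relevant labels, the floor is at most $4(s-1)/(m-s)$ under arbitrary dependence.

### 3.2. Unequal Dependence Forces a Positive Regret

Throughout this section, $\phi$ is admissible, $C$ is a copula, $0<v<u<1$, and

$$\Gamma=\frac{20\,m^2F_\phi(C)}{u-v}.$$

**Lemma 3.3.** *For every partition of the labels into sets $A,B$ of size at least $m/5$, there is a number $\tau$ such that*

$$\sum_{i\in A}\Big|\sum_{j\in B}\big(C_{ij}(u,v)-\tau\big)\Big|\le\Gamma,\qquad\sum_{j\in B}\Big|\sum_{i\in A}\big(C_{ij}(u,v)-\tau\big)\Big|\le\Gamma.$$

*Proof.* Let $d=u-v$, and let $\mathcal P$ be the compact convex set of all $\boldsymbol p\in[0,1]^m$ with mean $u$ on $A$ and mean $v$ on $B$. We look for $\boldsymbol p\in\mathcal P$ whose surrogate risk has a minimizer of the form $t\boldsymbol 1_A$.

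*Step 1: choosing $t$.* Given $\boldsymbol p\in\mathcal P$, let $\alpha$ be the mean of $a_{ji}$ over $(i,j)\in A\times B$. The mean of $a_{ij}$ is then $\alpha+d\le1$. If $\alpha>0$, choose $t>0$ such that $\psi_-=\psi(t)$ and $\psi_+=\psi(-t)$ satisfy

$$(\alpha+d)\psi_-=\alpha\psi_+.\tag{10}$$

Such a $t$ exists because $\psi(t)/\psi(-t)$ is continuous, equals $1$ at $t=0$, and tends to $0$. The pair $(\psi_-,\psi_+)$ is unique, since its entries are monotone in $t$ in opposite directions. It is continuous in $\alpha>0$, by uniqueness and because the solutions $t$ stay locally bounded.

Let $f$ and $\boldsymbol r=\boldsymbol r(a,\psi)$ be evaluated at $\boldsymbol h=t\boldsymbol 1_A$. For $i\in A$ and $j\in B$,

$$f_{ij}=a_{ij}\psi_--a_{ji}\psi_+=p_i\psi_--p_j\psi_++(\psi_+-\psi_-)C_{ij}(p_i,p_j),\tag{11}$$

$$r_i=\psi(0)|A|(p_i-u)+\sum_{j\in B}f_{ij},\qquad r_j=\psi(0)|B|(p_j-v)-\sum_{i\in A}f_{ij}.\tag{12}$$

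If $\alpha=0$, define $\boldsymbol r$ by (12) with all $f_{ij}=0$. As $\alpha\to0$ we have $\psi_-\to0$. Indeed, this is clear along subsequences with $t\to\infty$, and it follows from (10) along those with bounded $t$. Also, (10) gives $\sum_{A\times B}|f_{ij}|\le2|A||B|\psi_-$. Hence $\boldsymbol r$ is continuous on $\mathcal P$. By (10), it sums to zero over each of $A$ and $B$.

*Step 2: choosing $\boldsymbol p$.* Map $\boldsymbol p$ to the Euclidean projection of $\boldsymbol p-\boldsymbol r$ onto $\mathcal P$. Brouwer's theorem gives a fixed point, and at this point $\langle\boldsymbol r,\boldsymbol p'-\boldsymbol p\rangle\ge0$ for all $\boldsymbol p'\in\mathcal P$.

Suppose $\boldsymbol r\ne0$ there. Then one of the two sets contains labels $i,k$ with $r_i>0>r_k$. We have $p_i>0$, since $p_i=0$ makes all $a_{ij}$ vanish and forces $r_i\le0$. Likewise $p_k<1$. Moving a little mass from $p_i$ to $p_k$ contradicts the inequality. So $\boldsymbol r=0$.

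If $\alpha=0$ at this point, then (12) shows that $\boldsymbol p$ equals $u$ on $A$ and $v$ on $B$. Thus $C_{ij}(u,v)=v$ on $A\times B$, and $\tau=v$ works.

*Step 3: the regret.* Otherwise $t\boldsymbol 1_A$ minimizes the convex function $L_\phi$. Let $e_A=\sum_A|p_i-u|$ and $e_B=\sum_B|p_j-v|$. By (1), the ties within $A$ cost $\frac14\sum_{i,k\in A}|p_i-p_k|\ge\frac14|A|e_A$, and similarly for $B$. Therefore

$$m(e_A+e_B)\le20\,m^2F_\phi(C).\tag{13}$$

With $\psi_\pm$ held fixed, (11) is $\psi_+$-Lipschitz in each of $p_i$ and $p_j$. Its value at $(u,v)$ has the form $(\psi_+-\psi_-)(C_{ij}(u,v)-\tau)$, where $\tau$ does not depend on $i,j$. Using (12), $\boldsymbol r=0$ and $\psi(0)\le\psi_+$, we get

$$(\psi_+-\psi_-)\sum_{i\in A}\Big|\sum_{j\in B}\big(C_{ij}(u,v)-\tau\big)\Big|\le\psi(0)|A|e_A+\psi_+\big(|B|e_A+|A|e_B\big)\le\psi_+m(e_A+e_B).$$

By (10), $\psi_+-\psi_-=\psi_+d/(\alpha+d)\ge\psi_+d$. Now (13) gives the first inequality. The second follows in the same way from the equations for $j\in B$. □

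The factor $\psi_+$ cancels in the last step, so the constant is the same for every admissible loss.

For a matrix $E$, write $E(S,T)=\sum_{i\in S,j\in T}E_{ij}$. Its *cut norm* (Frieze & Kannan, 1999) is $\|E\|_\square=m^{-2}\max_{S,T}|E(S,T)|$, and we set $\|E\|_2^2=m^{-2}\sum_{i,j}E_{ij}^2$.

**Lemma 3.4.** *Let $E_{ij}=C_{ij}(u,v)-\bar C(u,v)$ for $i\ne j$, and $E_{ii}=0$. For a universal constant $c_0$,*

$$\|E\|_2^2\le\|E\|_\square\le\frac{c_0F_\phi(C)}{u-v}.$$

*Proof.* The entries of $E$ sum to zero. Hence $\sum E_{ij}^2=\sum_{i\neq j}E_{ij}C_{ij}(u,v)$, which is the expectation of $E(S,T)$ for the random sets $S=\{i:U_i\le u\}$ and $T=\{j:U_j\le v\}$. This proves the first inequality.

Let $q=\lfloor m/3\rfloor\ge m/5$, and consider pairs $(S,T)$ of disjoint $q$-element sets. Replacing $S$ changes $E(S,T)$ by at most $\Gamma$, by Lemma 3.3 with $B=T$. The same holds for replacing $T$, with $A=S$. Any two pairs are linked by three replacements,

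$$(S,T)\to(S'',T)\to(S'',T')\to(S',T'),$$

where $S''$ avoids $T\cup T'$. Since $E(S,T)$ averages to zero over all pairs, $|E(S,T)|\le3\Gamma$.

To remove the size restriction, consider a vector $\boldsymbol z$ with between $2q$ and $5q$ coordinates, all of whose sums over $q$ coordinates lie in $[-\eta,\eta]$. We claim that $\|\boldsymbol z\|_1\le15\eta$. After changing the sign of $\boldsymbol z$ if necessary, at least $q$ coordinates are non-negative. By averaging, their sum is at most $5\eta$, and so is $|\sum_iz_i|$. The claim follows.

Applying it to $(E(\{i\},T))_{i\notin T}$ gives $|E(S,T)|\le45\Gamma$ for disjoint sets with $|T|=q$. Applying it next to $(E(S,\{j\}))_{j\notin S}$ gives $675\Gamma$ for disjoint sets with $|S|\le q$. Splitting $S$ into five parts covers all disjoint sets.

Finally, for arbitrary $S,T$ and a uniformly random set $J$ of labels, $E(S,T)$ is four times the expectation of $E(S\cap J,T\setminus J)$. Thus $m^2\|E\|_\square\le13500\,\Gamma$. □

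### 3.3. Characterizing Consistency

**Theorem 3.2.** *Let $C$ be a copula on $m\ge3$ labels and let $\phi$ be admissible. The pairwise surrogate $\ell_\phi$ is consistent for all marginals in (3) if and only if the bivariate copulas $C_{ij}$, $i\ne j$, are all equal. Moreover, for a universal constant $c>0$,*

$$F_\phi(C)\ge c\,H(C)^5\qquad\text{and}\qquad F_{\log}(C)\le4H(C).$$

*Proof.* If $H(C)=0$, then $a$ is ordered by (4), and consistency follows from Lemmas 3.1 and 3.2. The upper bound follows from (4), (8) and Lemma 3.2.

It remains to prove the lower bound, which also gives necessity. Regard $E_{ij}=C_{ij}-\bar C$ as a function of $(u,v)$. Lemma 3.4 and the identity $E_{ij}(u,v)=E_{ji}(v,u)$ give

$$\frac1{m^2}\sum_{i\ne j}\iint_{[0,1]^2}|u-v|\,E_{ij}(u,v)^2\,du\,dv\le c_0F_\phi(C).$$

Let $\mu=\|E_{ij}\|_\infty$. The function $E_{ij}$ is 1-Lipschitz in each argument, being a difference of functions with slopes in $[0,1]$. So $|E_{ij}|\ge\mu/2$ on some square of side $\mu/4$ in $[0,1]^2$. The integral of $|u-v|$ over that square is at least $(\mu/4)^3/4$. The double integral above is therefore at least $\mu^5/1024$. Jensen's inequality completes the proof. □

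Independence is thus only one of many consistent cases. Others are nested label sets ($U_1=\dots=U_m$) and Gaussian noise with any common correlation. The theorem also shows that, along any sequence of copulas with any numbers of labels, $F_{\log}\to0$ exactly when $H\to0$.

One may ask whether the lower bound is an artifact of tied scores. It is not. An arbitrarily small perturbation of the minimizer in Lemma 3.3 breaks its ties in the wrong direction, which doubles their cost.

### 3.4. The Exponential Loss Is Only Logarithmically Stable

The logistic and exponential losses are consistent for the same copulas, but Theorem 3.1 requires a bounded derivative. The next result shows how much is lost without it.

**Theorem 3.3.** *For every conditional distribution, every weight function and every $\lambda>0$,*

$${\rm Fl}_{\exp}\le\frac{8m^2W}{\lambda^3}+2e^\lambda\delta.\tag{14}$$

*For $w\equiv1$, the supremum of ${\rm Fl}_{\exp}/m^2$ over all $m$ and all distributions with $\delta/m^2\le\varepsilon$ is $\Theta(1/\log^3(1/\varepsilon))$ as $\varepsilon\to0$.*

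*Proof. Upper bound.* Apply (8) to the truncated function $\psi_\lambda(t)=\min\{e^{-t},e^\lambda\}$. Put

$$\xi_{ij}=a_{ji}\big(e^{h_i-h_j}-e^\lambda\big)_+,\qquad\Xi=\sum_{i,j}\xi_{ij}.$$

Truncation changes $\boldsymbol r$ by at most $2\Xi$ in the $\ell_1$ norm, so

$${\rm Reg}_{\rm rnk}(\boldsymbol h)\le2\|\nabla L_{\exp}(\boldsymbol h)\|_1+4\Xi+2e^\lambda\delta.\tag{15}$$

We first bound $\Xi$ when the gradient vanishes. Let $t$ differ from all scores. Summing the equations $\partial_iL_{\exp}=0$ over $h_i>t$ and substituting $a_{ij}=a_{ji}+p_i-p_j$ gives

$$\kappa(t):=\sum_{h_j<t<h_i}(p_i-p_j)e^{h_j-h_i}=\sum_{h_j<t<h_i}a_{ji}\big(e^{h_i-h_j}-e^{h_j-h_i}\big)\ge\sum_{h_j<t<h_i}\xi_{ij}=:\Xi(t).$$

Next, smooth the marginals along the score axis:

$$Z(t)=\sum_ie^{-|h_i-t|},\qquad Q(t)=\frac1{Z(t)}\sum_ip_ie^{-|h_i-t|}.$$

Differentiation gives $Z^2Q'=2\kappa\ge0$. Thus $Q$ is non-decreasing with values in $[0,W]$, so $\int Q'\le W$. Also $\int Z=2m$.

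A pair with $\xi_{ij}>0$ spans an interval of length at least $\lambda$, so $\int\Xi(t)\,dt\ge\lambda\Xi$. Since $\Xi(t)\le\Xi$, Hölder's inequality yields

$$\lambda\,\Xi^{1/3}\le\int\Xi(t)^{1/3}dt\le\int\Big(\tfrac12Z^2Q'\Big)^{1/3}dt\le\Big(\tfrac12(2m)^2W\Big)^{1/3}.$$

Hence $\Xi\le2m^2W/\lambda^3$.

Now let ${\rm Reg}_{\exp}(\boldsymbol h^n)\to0$, so that the gradients tend to zero by Lemma 3.2. Pass to a subsequence that attains the upper limit of the rank regret and along which all score differences converge in $[-\infty,\infty]$. Group together the labels whose limiting differences are finite. If $h^n_i-h^n_j\to+\infty$, then $a_{ji}=0$ because the risk is bounded. All terms linking different groups therefore vanish in the limit, and each group has zero gradient for its own submatrix. Summing the preceding bound over the groups gives $\lim\Xi\le2m^2W/\lambda^3$, and (15) implies (14). For the second statement, take $\lambda=\frac12\log(1/\varepsilon)$.

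*Lower bound.* Let $m\ge5$ and $\pi=1/(6m)$. The set of relevant labels is

- $\{2,\dots,m\}$ with probability $\pi$;
- $\{l+1,\dots,m\}$ with probability $6\pi$, for each $l=2,\dots,m-1$;
- $\{1\}$ with probability $2^{4-m}\pi$;
- empty otherwise.

For $i<j$ we have $a_{ij}=0$, except that $a_{1j}=2^{4-m}\pi$. The third estimate in Section 2.2 gives $\delta\le2(m-1)2^{4-m}\pi\le2^{-m}m^2$.

The directed graph of positive entries of $a$ is strongly connected, so $L_{\exp}$ has a minimizer $\boldsymbol h$. View $J_{ij}=a_{ij}e^{h_j-h_i}$ as a flow from $i$ to $j$. Stationarity says that inflow equals outflow at every label.

Suppose $h_1\le h_2$. The outflow of label 2 is $J_{21}\le\pi$, so its inflow is also at most $\pi$. For $i>2$ we have $a_{i1}=a_{i2}+\pi\le2a_{i2}$, and hence $J_{i1}\le2J_{i2}$. The flow through label 1 is therefore at most $3\pi$.

For $2\le l<m$, the set $\{l+1,\dots,m\}$ receives outside flow only from label 1. So $J_{l+1,l}=6\pi e^{h_l-h_{l+1}}\le3\pi$. Multiplying these inequalities gives $e^{h_m-h_1}\ge e^{h_m-h_2}\ge2^{m-2}$. Then $J_{1m}\ge4\pi$, a contradiction.

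Thus $h_1>h_2$, although $p_2-p_1\ge\pi/2$. By (1), ${\rm Fl}_{\exp}/m^2\ge1/(12m^3)$. Take $m=\lceil\log_2(1/\varepsilon)\rceil$. □

On the distribution just constructed, the logistic loss has ${\rm Fl}_{\log}/m^2\le4\cdot2^{-m}$.

## 4. Relationship to Prior Work

Following Duchi et al. (2010), Gao & Zhou (2011) showed that each convex, differentiable, non-linear and non-increasing pairwise loss fails on *some* distribution. For constant weights and admissible losses, Theorem 3.2 strengthens this: the loss fails within *every* dependence structure whose bivariate copulas differ, and within no other.

Earlier positive results correspond to special matrices $a$. Independent labels give $a_{ij}=p_i(1-p_j)$, which is bipartite ranking. There, consistency and regret bounds for pairwise losses are known (Clémençon et al., 2008; Gao & Zhou, 2015). The order-preserving pairwise losses of Calauzènes et al. (2013) modify the surrogate so that, in effect, $a_{ij}=p_i$. Lan et al. (2012) obtain consistency from an assumption on the probabilities of outcomes that differ by a swap of two items. Their result is the closest antecedent of the qualitative "if" part of Theorem 3.2. Condition (2) itself is familiar in psychometrics as a consequence of the double monotonicity model of Mokken (1971).

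Lemma 3.1 covers all ordered matrices with one constant. Its linear form is what permits a bound for arbitrary distributions. We know of no earlier converse, or of earlier bounds on the floor in terms of label dependence.

Ordered matrices also arise with non-constant weights. Suppose that labels are obtained by thresholding exchangeable noise variables, and that $w$ depends only on $s_{\boldsymbol y}$. Let label $k$ have at least as large a threshold as label $i$. Given the other noise variables, $Y_k-Y_i$ has non-negative mean, and the weight is constant on the event $Y_k\ne Y_i$. Hence $\mathbb E[w(\boldsymbol Y)(Y_k-Y_i)\zeta\mid x]\ge0$ for $\zeta\in\{1,Y_j,1-Y_j\}$ with $j\notin\{i,k\}$. This gives (2), so (9) holds with $\delta=0$.

Struminsky et al. (2018) proposed quantifying the guarantees of inconsistent surrogates and did so for a quadratic surrogate in structured prediction. Wu et al. (2021) explain the practical success of pairwise losses through generalization bounds. Theorem 3.1 complements their analysis by controlling the error that remains with unlimited data. Mao et al. (2024) give bounds free of the number of labels for different multilabel surrogates. The univariate losses of Dembczyński et al. (2012) keep the advantage of having no floor at all, although the constant in their bound is of order $m$ for the normalizing weight.

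## 5. Gaussian Noise

The synthetic data of Dembczyński et al. (2012) have the form $\boldsymbol y=[\![\boldsymbol M(\boldsymbol A\boldsymbol x+\boldsymbol\epsilon)>0]\!]$, with isotropic Gaussian noise $\boldsymbol\epsilon$. This is model (3) with a Gaussian copula, whose correlation matrix is $\boldsymbol M\boldsymbol M^\top$ rescaled to unit diagonal. For such copulas the gap between the two bounds of Theorem 3.2 can be nearly closed.

**Theorem 5.1.** *Let $C$ be the Gaussian copula of a correlation matrix $R$ with $|R_{ij}|\le\rho_0<1$ for $i\ne j$. Let $\bar\rho$ be the mean of these entries, put $D_{ij}=R_{ij}-\bar\rho$ for $i\neq j$ and $D_{ii}=0$, and let $\gamma=\|D\|_\square$. For every admissible $\phi$,*

$$F_\phi(C)\ge c_1\gamma\qquad\text{and}\qquad F_{\log}(C)\le c_2\,\gamma\log(4/\gamma),$$

*where $c_1,c_2>0$ depend only on $\rho_0$.*

*Proof.* The case $\gamma=0$ is covered by Theorem 3.2, so assume $\gamma>0$. Implied constants depend only on $\rho_0$.

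Let $C^\rho$ be the bivariate Gaussian copula with correlation $\rho$. By Plackett's identity (Plackett, 1954), $\partial_\rho C^\rho(u,v)=n_\rho(\Phi^{-1}(u),\Phi^{-1}(v))$, where $n_\rho$ is the standard bivariate normal density with correlation $\rho$. For $|\rho|\le\rho_0$, the second derivative in $\rho$ is therefore bounded uniformly in $u,v$.

*Lower bound.* Let $g(\rho)=C^\rho(2/3,1/3)$, so that $g'\ge k_0>0$ on $[-\rho_0,\rho_0]$. Let $E$ be the matrix of Lemma 3.4 at $(u,v)=(2/3,1/3)$. Since the entries of $D$ sum to zero,

$$k_0\|D\|_2^2\le\frac1{m^2}\sum_{i\ne j}D_{ij}\,g(R_{ij})=\frac1{m^2}\sum_{i\ne j}D_{ij}E_{ij}.$$

The middle expression is at most $\gamma$, by the random-set argument of Lemma 3.4. The last is at most $\|D\|_2\|E\|_2$. Consequently,

$$\|D\|_2^2=O(\gamma),\qquad\|D\|_2^2=O(\|E\|_2^2)=O(\|E\|_\square).\tag{16}$$

Taylor expansion at $\bar\rho$ gives $\|E-g'(\bar\rho)D\|_\square=O(\|D\|_2^2)$. Thus $\gamma=O(\|E\|_\square)$, and Lemma 3.4 gives $\gamma=O(F_\phi(C))$.

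*Upper bound.* Use (7) with the ordered matrix $b_{ij}=p_i-C^{\bar\rho}(p_i,p_j)$. With $\theta_i=\Phi^{-1}(p_i)$, and densities taken to be zero at infinity,

$$b_{ij}-a_{ij}=D_{ij}\,n_{\bar\rho}(\theta_i,\theta_j)+O(D_{ij}^2).$$

By Lemma 3.2 and (16), it suffices to show that for all signs $\sigma_i$,

$$\frac1{m^2}\Big|\sum_{i,j}\sigma_iD_{ij}\,n_{\bar\rho}(\theta_i,\theta_j)\,\chi(h_i-h_j)\Big|=O(\gamma\log(4/\gamma)).$$

Two normal variables with correlation $\bar\rho$ are independent given a common factor, with conditional variance $1-|\bar\rho|$. So $n_{\bar\rho}$ is a mixture of products of bounded univariate functions. For the logistic loss, $\chi(t)=1-2\Pr(\Lambda<t)$, where $\Lambda$ is standard logistic. It is therefore enough to bound

$$\frac1{m^2}\Big|\sum_{i,j}D_{ij}z_iz'_j\,[\![t_i>t'_j]\!]\Big|\tag{17}$$

for $|z_i|,|z'_j|\le1$ and arbitrary reals $t_i,t'_j$. Without the indicator, (17) is at most $4\gamma$.

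We handle the indicator by the standard dyadic argument for triangular truncation (cf. Kwapień & Pełczyński, 1970). Sort the $2m$ numbers $t_i,t'_j$ increasingly, with the $t_i$ first in case of ties, and bisect the list recursively to depth $l$. The pairs with $t_i>t'_j$ that are first separated at a given depth form rectangles with disjoint row sets and disjoint column sets. Multiply the rows and columns of each rectangle by its own random sign and take expectations. This shows that each depth contributes at most $4\gamma$.

At most $2m^22^{-l}$ pairs are never separated, and $|D_{ij}|\le2$. So (17) is at most $4\gamma l+4\cdot2^{-l}$. Take $l=\lceil\log_2(4/\gamma)\rceil$. □

The theorem shows that the linear terms in Theorems 3.1 and 3.2 have the right order. Split an even number $m\ge4$ of labels into two equal groups, with correlation $\rho\in(0,1/2]$ within groups and $-\rho$ between them. Then $\gamma\ge\rho/6$, while $\delta/m^2\le H(C)=O(\rho)$. Hence the supremum in Theorem 3.3, taken for the logistic loss, is $\Theta(\varepsilon)$.

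Random mixing is much more benign. We always have $\gamma\le2\|R\|_{\rm op}/m$. If $\boldsymbol M$ has independent entries uniform on $[-1,1]$, standard concentration bounds (Vershynin, 2018) give $\|R\|_{\rm op}=O(1)$ and $\max_{i\neq j}|R_{ij}|\le1/2$ with probability tending to one. Then $F_{\log}(C)=O(\log m/m)$. This agrees with the small gap observed by Dembczyński et al. (2012), although their experiment uses the normalizing weight and is not literally covered. It suggests that clustered labels would be a harder test for pairwise methods.

## 6. Conclusions

Pairwise surrogates tolerate arbitrarily strong label dependence, provided that it is the same for all pairs, and this condition is necessary for consistency under all marginals. When it holds only approximately, the logistic loss degrades linearly, while the exponential loss degrades at the rate $1/\log^3(1/\varepsilon)$. Both rates are sharp and hold uniformly in the number of labels.

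The converse was proved for constant weights, and we have not extended it to the normalizing weight. We also do not know the best exponent in the lower bound of Theorem 3.2, or whether the logarithm in Theorem 5.1 is needed.

## References

Calauzènes, C., Usunier, N., and Gallinari, P. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93, 2013.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

Dekel, O., Manning, C., and Singer, Y. Log-linear models for label ranking. In *NIPS*, 2003.

Dembczyński, K., Kotłowski, W., and Hüllermeier, E. Consistent multilabel ranking through univariate loss minimization. In *ICML*, 2012. arXiv:1206.6401.

Duchi, J., Mackey, L., and Jordan, M. On the consistency of ranking algorithms. In *ICML*, 2010.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

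Gao, W. and Zhou, Z.-H. On the consistency of multi-label learning. In *COLT*, 2011.

Gao, W. and Zhou, Z.-H. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Lan, Y., Guo, J., Cheng, X., and Liu, T.-Y. Statistical consistency of ranking methods in a rank-differentiable probability space. In *NIPS*, 2012.

Mao, A., Mohri, M., and Zhong, Y. Multi-label learning with stronger consistency guarantees. In *NeurIPS*, 2024. arXiv:2407.13746.

Mokken, R. J. *A Theory and Procedure of Scale Analysis*. Mouton, 1971.

Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

Schapire, R. and Singer, Y. BoosTexter: A boosting-based system for text categorization. *Machine Learning*, 39, 2000.

Struminsky, K., Lacoste-Julien, S., and Osokin, A. Quantifying learning guarantees for convex but inconsistent surrogates. In *NeurIPS*, 2018. arXiv:1810.11544.

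Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wu, G., Li, C., Xu, K., and Zhu, J. Rethinking and reweighting the univariate losses for multi-label ranking: Consistency and generalization. In *NeurIPS*, 2021. arXiv:2105.05026.
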